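# Sparse, Accurate Proximity Graphs by Tunneling Out of Thin Voronoi Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based nearest neighbor search walks from one data point to another, always moving closer to the query. A directed graph on $n$ points of $\mathbb R^d$ is an *$\varepsilon$-proximity graph* if, for every query, this walk can stop only at a $(1+\varepsilon)$-approximate nearest neighbor. How many edges does such a graph need? Cone constructions use $O(n\varepsilon^{-(d-1)})$ edges. Clarkson's 1994 construction uses $O(n\varepsilon^{-(d-1)/2}\log(\Delta/\varepsilon))$, where $\Delta$ is the spread of the points. We show that in every fixed dimension $d\ge3$ the optimal exponent is $(d-2)/2$. Every point set has a proximity graph with $O(n\varepsilon^{-(d-2)/2}\log^2(2/\varepsilon))$ edges, whatever its spread, and some point sets need $\Omega(n\varepsilon^{-(d-2)/2})$. The graph can be chosen so that greedy search succeeds within $O(\varepsilon^{-d/2}\log^2(2\Delta/\varepsilon))$ distance evaluations. The construction adapts a principle from manifold denoising: (i) a few *first-order edges* confine the queries that can stall at a point to a thin set, and (ii) *tunnels* are added only for that set.

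## 1 Introduction

*Greedy search on a graph* underlies widely used nearest neighbor methods such as HNSW and DiskANN (Malkov & Yashunin, 2020; Subramanya et al., 2019). Each data point stores a list of other points. The search scans the current list, moves to the entry closest to the query, and repeats. Memory is proportional to the number of edges, and accuracy is limited by the local minimizers at which the walk stops.

*Exact* search for all queries requires every edge of the Delaunay graph, which can have quadratic size once $d\ge3$. Allowing a factor $1+\varepsilon$ makes the size linear in $n$, with a constant that grows as a power of $1/\varepsilon$. In this paper, we determine that power.

Our starting point is the tunneling method of Wang et al. (2025), which projects a noisy point onto a manifold. In that method, gradient steps can stall at a landmark only if the target lies near the landmark's normal space. Escape edges, called tunnels, are therefore needed only for the part of the data that this lower-dimensional set meets. We carry this accounting over to arbitrary finite sets and arbitrary queries. Our main idea is that *a Voronoi cell is either fat, which few cells can be at any one place and scale, or thin enough to act as the normal space of a curve.* In the second case the queries that need tunnels lose one dimension.

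This gives $O(n\varepsilon^{-(d-2)/2}\log^2(2/\varepsilon))$ edges, which is optimal up to the logarithmic factor. The bound is necessarily an average over the points, since a single point can need $\Omega(\varepsilon^{-(d-1)/2})$ edges.

## 2 Relationship to the Literature

Arya & Mount (1993) obtained worst-case guarantees for graph-based approximate search using cones, in the manner of Yao (1982). Joining each point to its nearest neighbor in each cone of angle about $\varepsilon$ gives a proximity graph with $O(n\varepsilon^{-(d-1)})$ edges. Clarkson (1994) halved the exponent by approximating each Voronoi cell separately, using the theorem of Dudley (1974). His bound has a logarithmic dependence on the spread.

The success of graph indices has revived the question. Indyk & Xu (2023) analyzed DiskANN in metrics of doubling dimension $\lambda$. Lu & Tao (2025) showed that in such metrics $O(\varepsilon^{-\lambda}n\log\Delta)$ edges suffice, and that about $\varepsilon^{-\lambda}n+n\log\Delta$ can be necessary. Their hard instances are not Euclidean, and they asked how much better Euclidean space allows. There they removed the factor $\log\Delta$, with query time $\varepsilon^{-\lambda}\,\mathrm{polylog}\,\Delta$. Har-Peled, Raichel & Robson (2025) obtained $O(n\varepsilon^{-d})$ edges and query time $O(\varepsilon^{-d}\log\Delta)$ for a variant of the walk.

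To our knowledge, Clarkson's exponent has not been improved, and the optimal Euclidean exponent was unknown for every $d\ge3$.

| Result in $\mathbb R^d$ | Edges per point, up to constants |
|---|---|
| Cones | $\varepsilon^{-(d-1)}$ |
| Clarkson (1994) | $\varepsilon^{-(d-1)/2}\log(\Delta/\varepsilon)$ |
| Lu & Tao (2025) | $\varepsilon^{-\lambda}$, with $\lambda\ge d$ |
| Har-Peled et al. (2025) | $\varepsilon^{-d}$ |
| **Our upper bound** | $\varepsilon^{-(d-2)/2}\log^2(2/\varepsilon)$ |
| **Our lower bound** | $\varepsilon^{-(d-2)/2}$ |

Two neighboring lines of work address different questions. *Navigable graphs* need only handle queries that are themselves data points (Diwan et al., 2024; Avi & Musco, 2026; Chen & Zhang, 2026). General data structures for approximate search need not be greedy walks on the data (Arya, da Fonseca & Mount, 2017).

Several of our tools are borrowed. The division into first-order edges and tunnels, and the idea of counting tunnels inside a thickened normal space, come from Wang et al. (2025). Their theorem concerns smooth manifolds and queries within the reach, and we do not use it. Lemma E.3 is Dudley's argument. Lemma E.4 combines the parametrization of Minty (1962) with the mixed cells of Edelsbrunner (1999). Lemma E.6 is a standard count for nested nets (see Har-Peled & Mendel, 2006). Phase III adapts Lu and Tao's device of giving long lists to a random subset of the points.

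## 3 Problem Formulation

Let $P\subset\mathbb R^d$ be a set of $n\ge2$ *sites*, and let $0<\varepsilon\le1$. The *spread* $\Delta$ is the ratio of the largest to the smallest distance between sites. A query $x\in\mathbb R^d$ is *bad* for a site $q$ if
$$|x-q|>(1+\varepsilon)\operatorname{dist}(x,P).$$
Given a directed graph on $P$, we say that $x$ is *stuck* at $q$ if no out-neighbor of $q$ is strictly closer to $x$. Greedy search moves to the closest out-neighbor, breaking ties by a fixed order, until the query is stuck. We want three properties.

**[D1] Accuracy for Every Query and Start:** no query is both bad for a site and stuck at it. A graph with this property is an *$\varepsilon$-proximity graph*.

**[D2] Few Edges:** the size is linear in $n$, independent of $\Delta$, and has the smallest possible power of $1/\varepsilon$.

**[D3] Fast Search:** greedy search reaches an approximate nearest neighbor after a number of distance evaluations that is polylogarithmic in $\Delta$.

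All implicit constants depend only on $d$. We write $B(a,t)$ for a closed ball, $B_t=B(0,t)$, and $N(x)$ for the set of sites nearest to $x$. The Voronoi cell of $q$ is $V_q=\{x:q\in N(x)\}$, and $V_\sigma=\bigcap_{q\in\sigma}V_q$. We set
$$\delta=\sqrt\varepsilon/2,\qquad \Lambda=\log(2/\varepsilon).$$

## 4 Greedy Search and Normal Spaces

The queries stuck at $q$ form a convex polyhedron containing $V_q$. Property [D1] asks this polyhedron to approximate $V_q$. A convex surface of dimension $k$ can be approximated to error $\varepsilon$ with about $\delta^{-k}$ facets, and the case $k=d-1$ gives Clarkson's exponent.

**Dimension Saved by a Normal Space.** Suppose that most sites lie densely on a short segment, and the rest lie on a surrounding sphere. Two edges along the segment confine the queries stuck at an interior site $q$ to a thin slab around its normal hyperplane. This hyperplane meets the sphere in dimension $d-2$, so about $\delta^{-(d-2)}$ tunnels serve $q$. This example gives our lower bound. Proving that no point set is substantially worse raises two difficulties.

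**Challenge I: There is no curve.** A general site has no tangent direction, and its cell can have features at unboundedly many scales. We use volume in place of tangency. Once a cell fills at most a $\delta$ fraction of a ball around its site, the directions in which it continues have the covering numbers of a $(d-2)$-dimensional set.

**Challenge II: Thin cells can have many facets.** The tip of a needle-shaped cell can have normals that fill an open set of directions. We separate the faces of the cell by the width of their normal cones. A face with a wide cone serves many queries at once, which saves a dimension. A relevant face with a narrow cone comes from a Delaunay simplex whose edges at $q$ are all long. Such faces can be charged to a volume that nearby sites share.

## 5 Mixed-Order Graphs over $P$

In Phases I and II we assume *general position*: each $N(x)$ is affinely independent. Lemma E.1 removes this assumption. It is enough to handle queries at the moment they are about to become bad.

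**Definition 5.1 (Task).** A *task* is a triple $(q,x,p)$ with $q\in P$, $x\ne q$ and $p\in N(x)$, such that
$$|x-q|^2-|x-p|^2=\delta^2|x-q|^2,\qquad |p-q|\ge\delta|x-q|. \tag{1}$$
It is *resolved* if $x$ is not stuck at $q$. Its *source* is $q$, and its *direction* is $u=(x-q)/|x-q|$. Its *scales* are the powers of two $s,r$ with
$$s\le|p-q|<2s,\qquad r\le|x-q|<2r.$$
Its *aspect* is $\ell=s/r$.

A graph that resolves every task satisfies [D1] (Lemma E.2). Since $|p-q|\le2|x-q|$, the aspect lies in $(\delta/2,2]$ and takes $O(\Lambda)$ values. The construction uses three further objects.

**Anchors.** Let $Y_j=P$ for very negative $j$, and let $Y_{j+1}$ be a maximal $2^{j+1}$-separated subset of $Y_j$. Every site is within $2^{j+1}$ of $Y_j$. Let $L\lesssim\Lambda$ be the least integer with $2^{1-L}\le\delta^2/100$. For $s=2^i$, a pair $(a,s)$ is an *anchor* if $a\in Y_{i-L}$ and some site is at distance between $s/2$ and $3s$ from $a$.

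The anchor *of a task* is $(\bar p,s)$, where $\bar p$ is a point of $Y_{i-L}$ nearest to $p$. We have
$$|p-\bar p|\le\delta^2s/100,\qquad |x-q|-|x-p|\ge\delta^2|x-q|/2\ge\delta^2s/4. \tag{2}$$
Hence $s/2\le|q-\bar p|\le3s$, and the edge $q\to\bar p$ resolves the task.

**Sectors.** For each power of two $\ell\le2$, partition the unit sphere by nearest point in a maximal $\ell/200$-separated set. The parts are called *$\ell$-sectors*. Each has diameter at most $\ell/100$, and a set of diameter $O(\ell)$ meets $O(1)$ of them.

**Probes.** To *probe* $q$ at $z$, let $y$ be the projection of $z$ onto $V_q$, and join $q$ to the at most $d$ other sites of $N(y)$. The vector $z-y$ is a nonnegative combination of the vectors $a-q$ with $a\in N(y)$. So afterwards
$$x\text{ stuck at }q\quad\Longrightarrow\quad (z-y)\cdot(x-y)\le0. \tag{3}$$

**Phase I: First-Order Edges.** By convexity, $v_q(t)=\operatorname{vol}(V_q\cap B(q,t))/\operatorname{vol}B_t$ is continuous and nonincreasing. It equals $1$ for small $t$. Put $\rho_q=\sup\{t:v_q(t)\ge\delta\}$. When $\rho_q<\infty$, define
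$$\Omega_q=\{u:\ |u|=1,\ \operatorname{dist}(q+\rho_qu/2,\,V_q)\le\delta\rho_q\}.$$
This set of directions plays the part of the thickened normal space. We add three kinds of edges.

- **(a)** Join $q$ to $a\ne q$ whenever $(a,s)$ is an anchor with $s\le\rho_q$ and $|q-a|\le3s$.
- **(b)** If $\rho_q<\infty$, probe $q$ at each point of a $\sqrt\delta\rho_q/2$-net of the sphere $\partial B(q,2\rho_q)$.
- **(c)** If $\rho_q<\infty$, let $\ell_0$ be the power of two in $(\delta/2,\delta]$. Pick a vector $u_0$ in each $\ell_0$-sector that meets $\Omega_q$. Probe $q$ at $q+t_0u_0$, where $t_0$ is the least $t>0$ with $\operatorname{dist}(q+tu_0,V_q)=\delta t/50$, if there is one.

**Phase II: Tunnels.** A task *survives* if Phase I does not resolve it. Surviving tasks belong to the same *block* if they have the same $s$ and $r$, their directions lie in the same $\ell$-sector, and their sources lie in the same cube of the grid of side $s$.

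If a block has fewer than $\ell/\delta$ sources, join each source to the anchor point $\bar p$ of every task in the block. Otherwise, add the Delaunay edges selected by Proposition A.3.

**Phase III: Acceleration.** Replace the lists of a random subset of the sites by longer lists that guarantee rapid progress. A site is chosen with probability proportional to its degree, capped at one.

## 6 Theoretical Analysis

**Main Result.** The construction satisfies [D1]–[D3], and its exponent cannot be improved.

**Theorem 6.1.** *Fix $d\ge3$, and let $n\ge2$ and $0<\varepsilon\le1$.*

***Upper bound.** Every set of $n$ points in $\mathbb R^d$ has an $\varepsilon$-proximity graph with*
$$O\big(n\,\varepsilon^{-(d-2)/2}\log^2(2/\varepsilon)\big)$$
*edges. On this graph, for every query and every start, greedy search reaches a $(1+\varepsilon)$-approximate nearest neighbor within $O(\varepsilon^{-d/2}\log^2(2\Delta/\varepsilon))$ distance evaluations.*

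***Lower bound.** There is a set of $n$ points in $\mathbb R^d$ on which every $\varepsilon$-proximity graph has $\Omega(n\min\{n,\varepsilon^{-(d-2)/2}\})$ edges.*

**Interpretation.** In $\mathbb R^3$, the optimal average degree is $\varepsilon^{-1/2}$ up to logarithms. The earlier bounds were $\varepsilon^{-1}\log(\Delta/\varepsilon)$ and, without dependence on the spread, $\varepsilon^{-2}$. At $d=2$ the exponent vanishes, in agreement with the linear size of planar Delaunay graphs.

Further greedy moves can only improve the answer, so the search may be stopped once the stated budget is spent. The power of $1/\varepsilon$ in that budget is within $1/2$ of the best possible, since scanning a single list can take $\Omega(\varepsilon^{-(d-1)/2})$ evaluations (Remark A.5).

## 7 Conclusions

We determined the size of Euclidean proximity graphs up to a factor $\log^2(2/\varepsilon)$. The worst case is a set of sites along a curve, each needing a tunnel to everything its normal hyperplane meets. We do not know whether the logarithmic factor is needed. We have also not optimized the construction time or the dependence on $d$. A near-linear-time construction of the same size would be a natural next step.

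# Appendix

## A Main Claims

The upper bound follows from four propositions, proved in Appendices B–D.

**Proposition A.1.** *Phase I adds $O(n\delta^{-(d-2)}\Lambda)$ edges. Every surviving task $(q,x,p)$ has $\rho_q<\infty$, has its direction in $\Omega_q$, and satisfies*
$$\operatorname{dist}(x,V_q)\le0.03\,\delta|x-q|. \tag{4}$$

**Proposition A.2.** *Fix an aspect $\ell$. Each site is a source in $O(\ell^{-(d-2)})$ blocks of this aspect. Each anchor is the anchor of a task in $O(\ell^{-(d-2)})$ blocks of this aspect.*

**Proposition A.3.** *All tasks of a block with aspect $\ell$ and $m$ sources can be resolved using*
$$O\big(\Lambda\,[\,m(\ell/\delta)^{d-2}+(\ell/\delta)^{d-1}\,]\big)$$
*edges.*

**Proposition A.4.** *If $P$ has an $\varepsilon$-proximity graph with $E$ edges, then it has one with at most $4E$ edges that satisfies the search bound of Theorem 6.1. General position is not required.*

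*Proof of Theorem 6.1.*

**Upper bound.** Fix $\ell$. A block with $m\ge\ell/\delta$ sources costs $O(\Lambda(\ell/\delta)^{d-2})$ edges per source, by Proposition A.3. By Proposition A.2, these blocks together cost
$$O\big(n\,\ell^{-(d-2)}\cdot\Lambda(\ell/\delta)^{d-2}\big)=O(n\Lambda\delta^{-(d-2)}).$$

Every other block costs at most $\ell/\delta$ edges per anchor, and its tasks are resolved by (2). There are $O(n\Lambda)$ anchors (Lemma E.6). By Proposition A.2, these blocks together cost
$$O\big(n\Lambda\,\ell^{-(d-2)}\cdot\ell/\delta\big)=O(n\Lambda\delta^{-(d-2)}),$$
where we used $\ell>\delta/2$ and $d\ge3$.

Sum over the $O(\Lambda)$ aspects and add Phase I. All tasks are then resolved with $O(n\Lambda^2\delta^{-(d-2)})$ edges. Lemma E.2 gives [D1], Lemma E.1 removes general position, and Proposition A.4 gives the search bound.

**Lower bound.** We adapt the classical line-and-circle example of a quadratic Delaunay graph. Let $e_d$ be the last coordinate vector. Choose a $\sqrt{2\varepsilon}$-separated set $T$ of unit vectors in $e_d^\perp$ with
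$$\min\{n,\varepsilon^{-(d-2)/2}\}\lesssim|T|\le n/2.$$
Let the other $n-|T|$ sites be distinct points $te_d$ with $|t|$ sufficiently small.

For such a site $q=te_d$ and for $b\in T$, take $x=q+\alpha b$ with $\alpha=(1+\varepsilon)/2$. Then $|x-q|=\alpha$ and $|x-b|^2=(1-\alpha)^2+t^2<1/4$, so $x$ is bad for $q$. All other sites on the axis are farther from $x$ than $q$ is. For $b'\in T\setminus\{b\}$ we have $b\cdot b'\le1-\varepsilon$, and hence
$$|x-b'|^2\ge\alpha^2-(1+\varepsilon)(1-\varepsilon)+1>\alpha^2.$$
So the edge $q\to b$ is forced. There are $|T|(n-|T|)$ such edges. ∎

**Remark A.5.** Take $q=0$, and let $T$ be a maximal $\sqrt{2\varepsilon}$-separated subset of the whole unit sphere. The same computation forces $\Omega(\varepsilon^{-(d-1)/2})$ edges out of $q$.

## B Phase I Analysis

**Lemma B.1.** *If $\rho_q<\infty$ and $\delta/2<\ell\le2$, then $\Omega_q$ meets $O(\ell^{-(d-2)})$ of the $\ell$-sectors.*

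*Proof.* Write $\rho=\rho_q$ and $K=V_q\cap B(q,\rho)$, so that $\operatorname{vol}K=\delta\operatorname{vol}B_\rho$. For $u\in\Omega_q$, the projection of $q+\rho u/2$ onto $V_q$ lies in $K$. By convexity, the segment $[q,q+\rho u/2]$ lies in $K+B_{\delta\rho}$. Steiner's formula gives
$$\operatorname{vol}(K+B_{3\ell\rho})\lesssim(\delta+\ell)\rho^d\lesssim\ell\rho^d.$$
Now apply Lemma E.5 with $t=\rho/2$. ∎

*Proof of Proposition A.1.*

**Number of edges.** Fix an anchor $(a,s)$, and consider the sites $q$ joined to it in (a). The sets $V_q\cap B(q,s)$ have disjoint interiors, lie in $B(a,4s)$, and have volume at least $\delta\operatorname{vol}B_s$. So there are $O(1/\delta)$ such sites, and by Lemma E.6 step (a) adds $O(n\Lambda/\delta)$ edges.

Step (b) adds $O(\delta^{-(d-1)/2})$ edges per site. Step (c) adds $O(\delta^{-(d-2)})$ per site, by Lemma B.1. Since $d\ge3$, all three counts are within the claimed bound.

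**Directions.** Write $\rho=\rho_q$. Step (a) resolves every task with $s\le\rho$. A surviving task therefore has $\rho<\infty$ and $|x-q|>\rho/2$. The set of queries stuck at $q$ is convex and contains $q$, so $x_1=q+\rho u/2$ is stuck.

Let $y\in B(q,\rho)$ be the projection of $x_1$ onto $V_q$, and suppose that $t=|x_1-y|>\delta\rho$. Extend the ray from $y$ through $x_1$ to a point $y+w$ of $\partial B(q,2\rho)$. Then $|w|\ge\rho$. Some probe $z'$ from (b) lies within $\sqrt\delta\rho/2$ of $y+w$. If $y'$ is its projection, Lemma E.3 gives
$$(z'-y')\cdot(x_1-y')\ge\rho t-\rho t/2-\delta\rho^2/4>0.$$
This contradicts (3). Hence $u\in\Omega_q$.

**Distance to the cell.** Let $u_0$ be the vector chosen in the $\ell_0$-sector of $u$, so $|u-u_0|\le\delta/100$. If (4) fails, then
$$\operatorname{dist}(q+|x-q|u_0,V_q)>\delta|x-q|/50.$$
Step (c) therefore made a probe at $z=q+t_0u_0$ with $t_0\le|x-q|$. The point $q+t_0u$ is stuck, and its distance from $z$ is at most $\delta t_0/100<\operatorname{dist}(z,V_q)$. This again contradicts (3). ∎

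## C Phase II Analysis

*Proof of Proposition A.2.*

**Sources.** Fix $q$ and $\ell$. By Proposition A.1 and Lemma B.1, only $O(\ell^{-(d-2)})$ sectors occur. Since $q$, $\ell$ and $r$ determine $s$ and the grid cube, it suffices to show that each sector occurs with $O(1)$ values of $r$.

Take two surviving tasks $(q,x,p)$ and $(q,x',p')$ of aspect $\ell$, with directions $u,u'$ in the same sector. Let $s,r$ be the scales of the first, and put $\nu=(p-q)/|p-q|$. Every $y\in V_q$ satisfies
$$\nu\cdot(y-q)\le|p-q|/2<s,$$
whereas $\nu\cdot(x-q)>|p-q|/2$. Hence $\nu\cdot u>\ell/4$ and $\nu\cdot u'>0.24\,\ell$. By (4),
$$0.24\,\ell|x'-q|-s\le\operatorname{dist}(x',V_q)\le0.06\,\ell|x'-q|.$$
Thus $r'<6r$, and by symmetry $r<6r'$.

**Anchors.** Fix $(\bar p,s)$ and $\ell$. This fixes $r$ and leaves $O(1)$ choices of grid cube. To count the sectors, consider the convex set
$$K=\{y:\ |y-\bar p|\le|y-a|\ \text{ for all }a\in P\text{ with }|a-\bar p|\ge s/2\}.$$
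Let $(q,x,p)$ be a task with this anchor and aspect. For each $a$ in the definition of $K$, (1) and (2) give
$$|x-\bar p|^2-|x-a|^2\le|x-\bar p|^2-|x-p|^2\le\frac{\delta^2s}{100}\cdot2|x-q|\le\frac{s^2}4\le|a-\bar p|^2.$$
Equivalently, $(x-\bar p)\cdot(a-\bar p)\le|a-\bar p|^2$. So the segment from $\bar p$ to $(\bar p+x)/2$ lies in $K$. Its length is at least $|x-p|/2\ge r/4$.

The affine function $f(y)=|y-q|^2-|y-\bar p|^2$ is nonnegative on $K$, and its gradient has norm at least $s$. Moreover, $f(\bar p)\le9s^2$ and $f(x)\le\delta^2|x-q|^2\le4s^2$. The whole segment is therefore within $9s$ of $\partial K$.

The $O(s)$-neighborhood of the boundary of the convex body $K\cap B(\bar p,r)$ has volume $O(sr^{d-1})=O(\ell r^d)$. By Lemma E.5 with $t=r/4$, only $O(\ell^{-(d-2)})$ sectors come within $6\ell$ of a possible direction of $x-\bar p$. The direction of the task differs from that of $x-\bar p$ by at most $2|q-\bar p|/|x-q|\le6\ell$. ∎

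We now fix one block. Choose a source $o$ of the block and a unit vector $e$ in its sector. Let $A$ be the linear map that multiplies $e$ by $1/r$ and multiplies $e^\perp$ by $1/s$. Since $s\le2r$, we have $\|A\|\le2/s$. For points $y$ and sites $a$, put
$$\tilde y=A(y-o),\qquad a^\flat=s^{-2}A^{-1}(a-o).$$
These coordinates bring the block to unit scale.

**Lemma C.1.** *There is a constant $C_1\ge1$ with the following properties. Every source $q$ of the block has $|\tilde q|,|q^\flat|\le C_1$. For every task $(q,x,p)$ of the block, there are a point $y\in V_q$, an outer normal $G$ to $\tilde V_q$ at $\tilde y$, and a number $\mu\ge\delta^2/(4\ell^2)$ such that*
$$|\tilde y|,|G|\le C_1,\qquad G\cdot(\tilde y-\tilde q)=1,\qquad G\cdot(\tilde x-\tilde y)=\mu,\qquad|\tilde x-\tilde y|\le C_1\mu.$$

*Proof.*

**Sources.** Any two sources are within $\sqrt d\,s$ of each other. This bounds $\tilde q$ and the component of $q^\flat$ in $e^\perp$. For a task $(q,x,p)$ and another source $q'$, the inequality $|x-q'|\ge|x-p|$ gives
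$$2(x-q)\cdot(q'-q)\le|q'-q|^2+\delta^2|x-q|^2\lesssim s^2.$$
Since $|u-e|\le\ell/100$, it follows that $e\cdot(q'-q)\le Cs^2/r$. The same holds with $q$ and $q'$ exchanged. Taking $q'=o$ bounds the remaining component of $q^\flat$.

**The normal.** Translate so that $q=0$. Then $V_q=\{\gamma\le1\}$ for the sublinear function
$$\gamma(y)=\max\Big(0,\ \max_{a\in P\setminus\{q\}}\frac{2\,y\cdot a}{|a|^2}\Big).$$
Let $x'$ minimize the coercive convex function $\gamma(x')+4|x-x'|/|p|$. Put
$$h=\gamma(x'),\qquad D=\frac{|x-x'|}{|p|},\qquad \mu=h+4D-1,\qquad \eta=\frac{\delta^2|x|^2}{|p|^2}\in\Big[\frac{\delta^2}{4\ell^2},1\Big].$$
Optimality gives a subgradient $g\in\partial\gamma(x')$ with $|g|\le4/|p|$ and $g\cdot(x-x')=4D$. Sublinearity gives $g\cdot x'=h$, and $g\cdot z\le\gamma(z)$ for all $z$. In particular, $g\cdot x=1+\mu$.

By (1), $2x\cdot p/|p|^2=1+\eta$. Hence $h\ge2x'\cdot p/|p|^2\ge1+\eta-2D$, and so
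$$\mu\ge\eta+2D,\qquad |h-1|=|\mu-4D|\le\mu.$$
Comparing $x'$ with the projection of $x$ onto $V_q$ and using (4), we also get $\mu\le0.12\sqrt\eta\le0.12$.

Set $y=x'/h$. Then $\gamma(y)=g\cdot y=1$. Thus $g$ is an outer normal to $V_q$ at $y$, and $g\cdot(x-y)=\mu$. The vector $G=A^{-1}g$ is therefore an outer normal to $\tilde V_q$ at $\tilde y$, and satisfies both required identities.

**Norm bounds.** We have $|Ax|\lesssim1$ and
$$x-y=(1-1/h)x+(x-x')/h.$$
Therefore $|A(x-y)|\lesssim\mu+D\lesssim\mu$, which also bounds $\tilde y$. Finally, $s|g|\le4$ and
$$r|g\cdot e|\le r|g\cdot u|+r|g|\,|u-e|\lesssim1.$$
These two inequalities bound $G$. ∎

*Proof of Proposition A.3.* For a source $q$ and a set $\sigma\ni q$ of sites with $V_\sigma\ne\emptyset$, define the *piece*
$$C_{q,\sigma}=\tilde V_\sigma+\operatorname{cone}\{a^\flat-q^\flat:a\in\sigma\}.$$
For fixed $q$, the pieces tile $\mathbb R^d$ (Lemma E.4). To *select* a piece is to join $q$ to the at most $d$ other sites of $\sigma$.

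**Each task gives a cube to be hit.** Put $\theta=c_0\delta/\ell\le2c_0$, where $c_0$ is a small constant depending on $C_1$. Fix a grid of cubes of diameter $\theta$. The *cube of a task* is a grid cube containing $\tilde y+G$, in the notation of Lemma C.1. It lies in $B_{3C_1}$.

Suppose $C_{q,\sigma}$ meets the cube of a task $(q,x,p)$ at $Z=Y+W$, where $Y\in\tilde V_\sigma$ and $W$ lies in the cone. Then $Y$ is the projection of $Z$ onto $\tilde V_q$. Since $\theta^2\le4c_0^2\mu$, Lemma E.3 gives
$$W\cdot(\tilde x-Y)\ge\mu-C_1\theta\mu-\theta^2>0.$$
Hence $(a^\flat-q^\flat)\cdot(\tilde x-Y)>0$ for some $a\in\sigma$. The point with coordinates $Y$ is equidistant from $a$ and $q$, so $x$ is strictly closer to $a$. Selecting the piece therefore resolves the task.

Lemma E.3 also gives $|Y-\tilde y|,|W-G|\le\theta$. Consequently
$$|W|\le2C_1,\qquad|Y-\tilde q|\le3C_1,\qquad W\cdot(Y-\tilde q)\ge1/2. \tag{5}$$
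From now on, we consider only pieces that meet the cube of a task with the same source. By (5), these have $\sigma\ne\{q\}$.

**Wide and narrow pieces.** For $a\in\sigma\setminus\{q\}$, write $w_a=a^\flat-q^\flat$ and $\nu_a=w_a/|w_a|$. Put $\psi=1/(48C_1^2)$ and $R=3C_1+8/\psi$. Call the piece *narrow* if the vectors $\nu_a$ are pairwise within $\psi$, and *wide* otherwise. We claim that for every task cube $Q$,
$$\operatorname{vol}(C_{q,\sigma}\cap Q)\le\operatorname{vol}(C_{q,\sigma}\cap B_R)\cdot\begin{cases}\theta^2&\text{for a wide piece,}\\ \theta&\text{for a narrow piece.}\end{cases} \tag{6}$$

The cone of a wide piece contains unit vectors $\nu,\nu'$ at distance exactly $\psi$. Translate $C_{q,\sigma}\cap Q$ by
$$(4\theta/\psi)(i\nu+j\nu'),\qquad i,j\in\mathbb Z,\quad 0\le i,j<1/\theta.$$
Distinct translation vectors differ by at least $2\theta$, so the translates are disjoint. They all lie in $C_{q,\sigma}\cap B_R$, which proves the first case. Translating along one vector proves the second.

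**Narrow pieces have long edges.** Consider a narrow piece. Its vectors $\nu_a$ have pairwise inner products at least $1/2$. Thus every $W=\sum_a\lambda_aw_a$ with $\lambda_a\ge0$ satisfies
$$\sum_a\lambda_a|w_a|\le2|W|. \tag{7}$$
Take $Y,W$ as in (5). By (7), some $a$ has $\nu_a\cdot(Y-\tilde q)\ge1/(8C_1)$. By the choice of $\psi$, every $a$ then has $\nu_a\cdot(Y-\tilde q)\ge1/(16C_1)$.

On the other hand, $Y$ represents a point on the bisector of $a$ and $q$, and $|w_a|\ge|a-q|/(2s)$. Therefore
$$w_a\cdot(Y-\tilde q)=\frac{|a-q|^2}{2s^2}\le2|w_a|^2.$$
It follows that $|w_a|\ge1/(32C_1)$ for every $a\in\sigma\setminus\{q\}$.

**Narrow pieces share a bounded volume.** Let $Z=Y+W$ be any point of $C_{q,\sigma}\cap B_R$, where the piece is narrow. Since $\tilde q\in\tilde V_q$, we have $|W|\le|Z-\tilde q|\le R+C_1$. By (7) and the bound on $|w_a|$, the coefficients of $W$ sum to at most $b=64C_1(R+C_1)$. Hence
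$$(C_{q,\sigma}\cap B_R)+bq^\flat\ \subseteq\ \big(\tilde V_\sigma+b\operatorname{conv}\sigma^\flat\big)\cap B_{R+bC_1}.$$
By Lemma E.4, the sets on the right have disjoint interiors for distinct $\sigma$. Each $\sigma$ contains at most $d+1$ sources. Summing over *all* sources of the block, we obtain
$$\sum_{\text{narrow }(q,\sigma)}\operatorname{vol}(C_{q,\sigma}\cap B_R)\lesssim1. \tag{8}$$

**Selecting pieces.** Give a wide piece the weight $\theta^{-(d-2)}\operatorname{vol}(C_{q,\sigma}\cap B_R)$, and a narrow piece the weight $\theta^{-(d-1)}\operatorname{vol}(C_{q,\sigma}\cap B_R)$. By the tiling property and (8), the total weight is
$$O\big(m\theta^{-(d-2)}+\theta^{-(d-1)}\big).$$
By (6), the pieces of $q$ that meet any one of its task cubes $Q$ have total weight at least $\theta^{-d}\operatorname{vol}Q=d^{-d/2}$.

Select each piece independently, with probability equal to its weight times $d^{1+d/2}\log(1/\theta)$, capped at one. A given task cube is missed with probability at most $\theta^d$. Each source has $O(\theta^{-d})$ task cubes. For each missed cube, select one further piece of that source meeting it. This adds $O(m)$ pieces in expectation.

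All tasks are now resolved. Since $\log(1/\theta)\lesssim\Lambda$, some outcome has the claimed size. ∎

## D Phase III Analysis

Scale $P$ so that its smallest distance is $1$ and its diameter is $\Delta$.

**Lemma D.1.** *Each site $q$ has a list $J_q$ of at most $H=O(\varepsilon^{-d/2}\log(2\Delta/\varepsilon))$ sites such that every $x$ bad for $q$ satisfies*
$$\operatorname{dist}(x,J_q)^2\le\operatorname{dist}(x,P)^2+\varepsilon|x-q|^2/8.$$

*Proof.* The convex function $F(x)=\max_{a\in P}(x\cdot a-|a|^2/2)$ has subdifferential $\operatorname{conv}N(x)$. Minimizing $F(x')+|x'-z|^2/2$ writes any $z$ as $x'+g'$ with $g'\in\operatorname{conv}N(x')$.

For each power of two $t\in[1/2,4\Delta/\varepsilon]$, take a $\sqrt\varepsilon\,t/8$-net of $B(2q,3t)$. For each net point $z=x'+g'$, add to $J_q$ at most $d+1$ sites of $N(x')$ whose convex hull contains $g'$. This gives the size bound.

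If $x$ is bad for $q$, then $1/2<|x-q|\le2\Delta/\varepsilon$. Choose $t$ with $t/2<|x-q|\le t$, and let $p\in N(x)$. Then $x+p\in B(2q,3t)$, so it is within $\sqrt\varepsilon\,t/8$ of a net point $x'+g'$. Monotonicity of $\partial F$ gives $|x-x'|,|p-g'|\le\sqrt\varepsilon\,t/8$. Every $a\in N(x')$ satisfies
$$|x-a|^2-|x-p|^2\le2(x-x')\cdot(p-a).$$
Averaged with the coefficients of $g'$, the right side is at most $\varepsilon t^2/32\le\varepsilon|x-q|^2/8$. ∎

*Proof of Proposition A.4.* Let $x$ be bad for $q$. If $|x-q|\le4\operatorname{dist}(x,P)$, Lemma D.1 shows that $J_q$ contains a $(1+\varepsilon)$-approximate nearest neighbor. Otherwise $J_q$ contains a site at less than half the current distance, and in this case $4/5\le|x-q|\le4\Delta/3$. A greedy walk therefore scans at most $k=\lceil\log_2\Delta\rceil+3$ such lists before it reaches an approximate nearest neighbor.

Independently for each $q$, replace its list by $J_q$ with probability $\tau_q=\min\{1,\deg(q)/H\}$. Let $\xi_q$ indicate replacement. Both lists improve on every query that is bad for $q$, so [D1] holds for every outcome. The expected size is at most $2E$, so the size is at most $4E$ with probability at least $1/2$.

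Fix a query and a start, and let $q_1,q_2,\ldots$ be the walk. Each $q_i$ is determined by the earlier indicators and has not been visited before. Since $\mathbb E e^{-\xi_q}\le e^{-\tau_q/2}$, the sequence
$$\exp\sum_{i\le j}(\tau_{q_i}/2-\xi_{q_i})$$
is a supermartingale. Stop it at the end of the walk or at the $(k+1)$-st replaced list, whichever comes first. By Markov's inequality, up to that time
$$\sum_i\tau_{q_i}\le2(k+1+t)$$
with probability at least $1-e^{-t}$. The list scanned at $q$ has length at most $H(\tau_q+\xi_q)$. On this event, the walk reaches an approximate nearest neighbor within $O(H(k+t))$ evaluations.

The stopped walk depends on the query only through its face in the arrangement of the bisectors of $P$. There are $n^{O(d)}$ choices of face and start. Take $t=C\log n$, which is $O(\log2\Delta)$ by packing. A union bound makes the estimate hold for all choices with probability at least $3/4$. Hence some outcome satisfies both the size bound and the search bound. ∎

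## E Supporting Results

**Lemma E.1.** *If every $n$-point set in general position has an $\varepsilon$-proximity graph with at most $E$ edges, then every $n$-point set does.*

*Proof.* Take labeled sets $P_j\to P$ in general position. There are finitely many labeled graphs, so one graph with at most $E$ edges works along a subsequence. Suppose that on $P$ some $x$ is bad for $q$ and stuck at $q$. Move $x$ slightly toward $q$. It remains bad, and becomes strictly closer to $q$ than to each out-neighbor. These strict inequalities persist for $P_j$ with $j$ large, a contradiction. ∎

**Lemma E.2.** *A graph that resolves every task is an $\varepsilon$-proximity graph.*

*Proof.* Suppose $x_0$ is bad for $q$ and stuck at $q$. The function
$$\Phi(x)=(1-\delta^2)|x-q|^2-\operatorname{dist}(x,P)^2$$
is positive at $x_0$, because $(1+\varepsilon)^{-2}\le1-3\varepsilon/4$. It is negative in a punctured neighborhood of $q$. Let $x$ be its first zero on $(q,x_0]$, and let $p\in N(x)$. The quadratic
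$$-\delta^2|x-q|^2\tau^2+2\tau(x-q)\cdot(p-q)-|p-q|^2$$
is at most $\Phi(q+\tau(x-q))$. It is therefore negative on $(0,1)$, and it vanishes at $1$. So $1$ is its smaller root, and the product of its roots gives $|p-q|\ge\delta|x-q|$. Thus $(q,x,p)$ is a task. By convexity $x$ is stuck at $q$, so the task is unresolved. ∎

**Lemma E.3.** *Let $w$ be an outer normal to a closed convex set $K$ at $y$. Suppose $|z'-(y+w)|\le\theta$. Let $y'$ be the projection of $z'$ onto $K$, and put $w'=z'-y'$. Then $|y-y'|,|w-w'|\le\theta$, and every $x$ satisfies*
$$w'\cdot(x-y')\ge w\cdot(x-y)-\theta|x-y|-\theta^2.$$

*Proof.* We have $w\cdot(y-y')\ge0\ge w'\cdot(y-y')$. Hence $|y-y'|^2+|w-w'|^2\le\theta^2$. Moreover,
$$w'\cdot(x-y')\ge w'\cdot(x-y)+(w'-w)\cdot(y-y').$$
The claim follows from the Cauchy–Schwarz inequality. ∎

**Lemma E.4.** *Assume general position, and use the coordinates of Appendix C.*

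*(i) For fixed $q$, the pieces $C_{q,\sigma}$ cover $\mathbb R^d$ and have disjoint interiors.*

*(ii) For fixed $b>0$, the sets $\tilde V_\sigma+b\operatorname{conv}\sigma^\flat$ have disjoint interiors.*

*Proof.* The two changes of coordinates preserve, up to the factor $s^{-2}$, the inner product of a difference of points with a difference of sites. In particular, the direction spaces of $\tilde V_\sigma$ and $\sigma^\flat$ are orthogonal.

(i) The normal cone of $\tilde V_q$ at $\tilde y$ is generated by the linearly independent vectors $a^\flat-q^\flat$, for $a\in N(y)\setminus\{q\}$. Projection writes each $Z$ uniquely as $\tilde y+W$ with $W$ in that cone. This proves covering. If $Z$ is interior to $C_{q,\sigma}$, orthogonality forces $W$ into the relative interior of the cone of $\sigma$. The nonzero coefficients of $W$ then determine $\sigma$.

(ii) For $a\in N(y)$ and $a'\in N(y')$ we have $(y-y')\cdot(a-a')\ge0$. Suppose $\tilde y+bg=\tilde y'+bg'$, with $g\in\operatorname{conv}N(y)^\flat$ and $g'\in\operatorname{conv}N(y')^\flat$. Then
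$$0\le b(\tilde y-\tilde y')\cdot(g-g')=-|\tilde y-\tilde y'|^2.$$
So the decomposition is unique. At an interior point of the set for $\sigma$, the nonzero barycentric coordinates of $g$ determine $\sigma$, as in (i). ∎

**Lemma E.5.** *Let $U$ be a set of unit vectors, and suppose that $S\subset\mathbb R^d$ contains the segment $[a,a+tu]$ for every $u\in U$. Then the number of $\ell$-sectors within distance $6\ell$ of $U$ is*
$$O\big(\ell^{-(d-1)}t^{-d}\operatorname{vol}(S+B_{\ell t})\big).$$

*Proof.* Choose a maximal $8\ell$-separated subset of $U$. Each of its members accounts for $O(1)$ sectors. The outer halves $[a+tu/2,a+tu]$ of the corresponding segments are at mutual distance at least $4\ell t$. Their $\ell t$-neighborhoods are therefore disjoint. Each has volume $\Omega(\ell^{d-1}t^d)$ and lies in $S+B_{\ell t}$. ∎

**Lemma E.6.** *There are $O(n\Lambda)$ anchors.*

*Proof.* Call $\sup\{j:a\in Y_j\}$ the *level* of a site $a$. Consider an anchor $(a,s)$ with $s=2^i$. If $a\notin Y_{i+2}$, its level lies in $[i-L,i+1]$. This allows at most $L+2$ values of $i$ for each $a$.

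Suppose instead that $a\in Y_{i+2}$. Take a site $q$ with $s/2\le|q-a|\le3s$, and take $q'\in Y_{i-3}$ within $s/4$ of $q$. Then $0<|q'-a|<4s$, so $q'\notin Y_{i+2}$. The level of $q'$ thus lies in $[i-3,i+1]$. Charge the anchor to $q'$.

Each site is charged for at most five values of $i$. For each of them it is charged $O(1)$ times, since $Y_{i+2}$ is $4s$-separated. ∎
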